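# Removing the Bias of Langevin Monte Carlo by Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin Monte Carlo (LMC) with a fixed step size converges to a distribution other than its target. A spatially varying preconditioner used without a divergence term, as in the algorithm of Bhattacharya and Jiang, is usually regarded as a second source of error. We ask whether the two errors can cancel. For smooth strongly log-concave targets on $\mathbb R^p$, the answer depends on the dimension. If $p\ge4$, some preconditioner makes the target exactly stationary, with no Metropolis step. If $p\le2$, none does. If $p=3$, none does for Gaussian targets, but one does for certain targets arbitrarily close to Gaussian. For preconditioners bounded above and below and a standard Gaussian target, we show that the least possible bias is exponentially small in the inverse step size, and we find the exact exponent.

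## 1 Introduction

Many statistical computations require samples from a distribution $\Pi$ on $\mathbb R^p$ with density $\pi(x)\propto\exp\{-g(x)\}$. The LMC algorithm produces approximate samples from gradient evaluations alone. It is best understood when
$$mI\le\nabla^2g(x)\le MI\qquad\text{for all }x\in\mathbb R^p, \tag{1.1}$$
where $0<m\le M$; see, for example, [4, 5].

Bhattacharya and Jiang [2] study the preconditioned algorithm
$$x_{k+1}=x_k-\gamma H(x_k)\nabla g(x_k)+\sqrt{2\gamma}\,H(x_k)^{1/2}\xi_{k+1}. \tag{1.2}$$
Here $\gamma$ is the step size, the $\xi_k$ are independent standard Gaussian vectors, and $H(x)$ is positive definite. They study geometric convergence to a stationary distribution $\pi_\gamma$ and give a central limit theorem centred at $\pi_\gamma$. As they point out, $\pi_\gamma$ is not the target, and their comparison with $\Pi$ is confined to constant $H$.

Two things separate $\pi_\gamma$ from $\Pi$. Time is discrete, and (1.2) omits the drift term $\operatorname{div}H$ that a varying preconditioner calls for in continuous time [10]. The second error is at the disposal of whoever chooses $H$. This suggests the following question.

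> Can $H$ be chosen so that $\pi_\gamma=\Pi$? When it cannot, how small can the bias be made?

We now summarize our answers. Under (1.1) alone, $\pi_\gamma=\Pi$ is always attainable when $p\ge4$ and never when $p\le2$. Both outcomes occur when $p=3$. For $p\ge 4$ and small $\gamma$, it suffices to alter any given bounded continuous preconditioner on a set of small probability. Equality forces $H$ to decay at infinity, so it is impossible under the bounds $m_HI\le H\le M_HI$ assumed in [2]. Under those bounds the bias is always at least $e^{-C/\gamma}$. For the standard Gaussian target, the optimal bias is $\exp\{-(\lambda+o(1))/(\gamma m_H)\}$, where $\lambda$ is given by a ratio of Bessel functions.

Bias is measured in the total variation distance $\|\mu-\nu\|_{TV}=\sup_B|\mu(B)-\nu(B)|$, where $B$ runs over the Borel sets.

Section 2 states the results. Section 3 contains examples and concluding remarks. The remaining proofs are in Appendices A and B.

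## 2 Main Results

Section 2.1 concerns exact stationarity, and Section 2.2 concerns preconditioners with fixed upper and lower bounds.

There is a large literature on reducing the bias of unadjusted algorithms. For smooth $g$, plain LMC has bias of order $\gamma$ [14]. The Leimkuhler–Matthews scheme [8] has order two and is exact for Gaussians. Bronasco, Leimkuhler, Phillips and Vilmart [3] reach order two with a spatially varying preconditioner. The closest work is that of Abdulle, Vilmart and Zygalakis [1], who reach any fixed order by modifying the drift; see also [7]. Lemma B.2 below borrows their idea of cancelling errors one order at a time. All these methods leave the class (1.2) and give finite order for general targets. It is also well known that an uncorrected varying step size changes the stationary distribution [9]. We know of no earlier result that uses this change to remove the bias, or that finds a threshold in the dimension for doing so.

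### 2.1 Exact Sampling from the Target

**Assumption 1.** The function $g$ belongs to $C^2(\mathbb R^p)$ and satisfies (1.1).

A *preconditioner* is a Borel map $H$ from $\mathbb R^p$ to the symmetric positive definite matrices. It is *exact* for the step size $\gamma$ if $\Pi$ is stationary for (1.2). Only the product $\gamma H$ enters (1.2), so the existence of an exact preconditioner does not depend on $\gamma$.

**Theorem 1.** *Let Assumption 1 hold. There is no exact preconditioner if $p\le2$, or if $p=3$ and $\Pi$ is Gaussian. In any dimension, an exact preconditioner satisfies*
$$\mathbb E\operatorname{tr}H(\xi/\sqrt\epsilon+x^*)\le\frac{p\,\epsilon}{\gamma(m-\epsilon)^2},\qquad0<\epsilon<m, \tag{2.1}$$
*where $\xi\sim N(0,I)$ and $x^*$ is the minimizer of $g$.*

*Proof.* See Appendix A.1. ∎

**Theorem 2.** *Let Assumption 1 hold and let $p\ge4$. Let $H_0$ be a bounded continuous preconditioner and let $\eta>0$. For every sufficiently small $\gamma>0$ there is an exact preconditioner $H$ with*
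$$\gamma H\le\frac1{8M}I\qquad\text{and}\qquad\Pi\{x:H(x)\ne H_0(x)\}\le\eta .$$
*For this $H$ and every starting point, the law of $x_k$ converges to $\Pi$ in total variation. Moreover, $k^{-1}\sum_{i<k}f(x_i)\to\int f\,d\Pi$ almost surely for each $f\in L^1(\Pi)$.*

Theorem 2 follows from a criterion that is valid in every dimension. For a matrix field $\Sigma$, write $(\operatorname{div}\Sigma)_i=\sum_j\partial_j\Sigma_{ij}$.

**Proposition 2.1.** *Let Assumption 1 hold. Suppose there are constants $q>2$ and $c,C>0$ and a symmetric $C^2$ matrix field $\Sigma$ such that, for all large $|x|$,*
$$\Sigma\ge c|x|^{-q}I,\qquad|\nabla^j\Sigma|\le C|x|^{-q-j}\ \ (j=0,1,2),\qquad\nabla g\cdot\operatorname{div}\Sigma\ge c|x|^{-q}. \tag{2.2}$$
*Then the conclusions of Theorem 2 hold.*

*Proof.* See Appendices A.2 and A.3. ∎

*Proof of Theorem 2.* Translate so that $x^*=0$, and take
$$\Sigma(x)=|x|^{-5/2}\Big(\frac{xx^{\mathsf T}}{|x|^2}+\frac I{10}\Big).$$
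Then $\operatorname{div}\Sigma=(p-\tfrac{15}4)|x|^{-9/2}x$. Since $x\cdot\nabla g\ge m|x|^2$, condition (2.2) holds with $q=5/2$. ∎

**Proposition 2.2.** *Let $p=3$. For every $\epsilon\in(0,1)$ there is a smooth $g$ with $(1-\epsilon)I\le\nabla^2g\le(1+\epsilon)I$ for which the conclusions of Theorem 2 hold.*

*Proof.* The example is constructed in Section 3.2. ∎

**Remark 2.1.** A heuristic explains the threshold. Take $g=|x|^2/2$, put $r=|x|$, and let $\gamma H=a(r)xx^{\mathsf T}/r^2$. Far from the origin, discretization raises the density in one step by the relative amount $a^2r^2/2$. The missing divergence term lowers it by $ra'+(p-1)a$. The two agree for $a=2(p-3)/r^2$, which is positive only when $p>3$.

### 2.2 The Least Bias of a Bounded Preconditioner

**Assumption 2.** For fixed $0<m_H<M_H$, we have $m_HI\le H(x)\le M_HI$ for all $x$.

**Remark 2.2.** Normalize $\min g=0$. Under Assumptions 1 and 2, if $\gamma\le1/(MM_H)$, Taylor's formula gives
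$$\mathbb E[g(x_{k+1})\mid x_k]\le(1-\gamma mm_H)g(x_k)+\gamma MM_Hp.$$
The transition density is bounded below on compact sets. Hence $\pi_\gamma$ exists and is unique [12, Theorem 15.0.1].

Define
$$\operatorname{Bias}(\gamma)=\inf\big\{\|\pi_\gamma-\Pi\|_{TV}:H\text{ satisfies Assumption 2}\big\}.$$
Let $J_\mu$ be the Bessel function of the first kind, and let $j_\mu$ be its first positive zero.

**Proposition 2.3.** *Under Assumption 1,*
$$\liminf_{\gamma\to0}\gamma\log\operatorname{Bias}(\gamma)\ge-\frac{M\,j_{p/2-1}^2}{p\,m^2m_H}.$$

*Proof.* See Appendix B.1. ∎

For the Gaussian target we determine the exponent. Put $\nu=(p-1)/2$, and let $A$ solve
$$A(t)=1+\frac12\int_0^t(s/t)^\nu A(s)^2\,ds. \tag{2.3}$$
Equivalently, $2tA'+(p-1)(A-1)=tA^2$ and $A(0)=1$. The ratio $y=J_\nu/J_{\nu-1}$ satisfies $y'=1+y^2-(2\nu-1)y/z$, so
$$A(t)=\frac2{2-t}\quad(p=1),\qquad A(t)=\frac{(p-1)J_\nu(z)}{zJ_{\nu-1}(z)},\quad z=\sqrt{(p-1)t}\quad(p\ge2).$$
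This function increases strictly from $1$ to $\infty$ as $t$ runs from $0$ to its first pole.

**Theorem 3.** *Let $\Pi=N(0,I)$, and let $\lambda$ be the first solution of $A(\lambda)=M_H/m_H$. Then*
$$\lim_{\gamma\to0}\gamma\log\operatorname{Bias}(\gamma)=-\frac\lambda{m_H}.$$
*The limit is the same if $H$ is required to be $C^\infty$.*

*Proof.* See Appendix B. ∎

**Remark 2.3.** Assumption 2 of [2] also restricts the oscillation of $H^{-1}$. For the standard Gaussian, that restriction holds automatically when $M_H/m_H<(1+\sqrt5)/2$, with their constant $\beta$ equal to $M_H/m_H-1$. Exponentially small bias therefore occurs within their class of preconditioners.

## 3 Examples

### 3.1 The Gaussian Distribution

Let $\Pi=N(0,I)$. A constant preconditioner gives $\pi_\gamma=N(0,(I-\gamma H/2)^{-1})$, whose bias is of order $\gamma$. By Theorem 3, any fixed amount of room for spatial variation makes the optimal bias exponentially small. For $p=1$,
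$$\operatorname{Bias}(\gamma)=\exp\Big\{-\frac{2+o(1)}\gamma\Big(\frac1{m_H}-\frac1{M_H}\Big)\Big\}.$$
For $p=2$, the exponent solves $\tan\sqrt\lambda=(M_H/m_H)\sqrt\lambda$.

For $p\ge2$, the exponent $\lambda$ increases to $j_{(p-3)/2}^2/(p-1)$ as $M_H/m_H\to\infty$. This limit and $j_{p/2-1}^2/p$ are both asymptotic to $p/4$. Thus the constant in Proposition 2.3 is asymptotically sharp in high dimension.

### 3.2 A Three-Dimensional Target That Can Be Sampled Exactly

Write $x=r\theta$ with $|\theta|=1$, and put $s=\log r$ and $b(s)=(\cos s,\sin s,\cos2s)$. Let $\chi$ be smooth, zero near $0$ and equal to $1$ on $[1,\infty)$. Define
$$g(x)=r^2\big(\tfrac12+\delta\,\chi(r)\,\theta\cdot b(s)\big).$$
Then $\nabla^2g=I+O(\delta)$ uniformly. For $r\ge1$,
$$\nabla g=rw\,(\theta+V),\qquad w=1+\delta\,\theta\cdot(2b+b'),\qquad V=\frac\delta w\big(b-(\theta\cdot b)\theta\big).$$
A bar denotes the average over one period in $s$, with $\theta$ fixed. Since $\bar b=0$ and $\overline{bb^{\mathsf T}}=I/2$, we have $\overline{|V-\bar V|^2}=\delta^2+O(\delta^3)$. Fix $\delta$ so small that this quantity and $w$ are positive everywhere.

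Let $\zeta(s,\theta)$ be the periodic solution of $\zeta+\partial_s\zeta=V-\bar V$. It is tangent to the sphere, and $\bar\zeta=0$. Put
$$f=\operatorname{div}_\theta\zeta+(V-\bar V)\cdot V,$$
where $\operatorname{div}_\theta$ is the divergence on the sphere. Then $\bar f=\overline{|V-\bar V|^2}>0$. Let $\mu$ be a smooth periodic solution of $\partial_s\mu=\bar f-f$. With $L=1+2\sup|\zeta|^2$, set
$$\Sigma_0=r^{-2}\big[(1+\kappa\mu)\theta\theta^{\mathsf T}+\kappa(\theta\zeta^{\mathsf T}+\zeta\theta^{\mathsf T})+L\kappa^2I\big].$$
For small $\kappa>0$, the bracket is uniformly positive definite. Since $\operatorname{div}(r^{-2}\theta)=0$ in three dimensions,
$$\operatorname{div}\Sigma_0=\kappa r^{-3}\big[(\partial_s\mu+\operatorname{div}_\theta\zeta)\theta+\zeta+\partial_s\zeta\big]+O(\kappa^2r^{-3}).$$
Therefore $\nabla g\cdot\operatorname{div}\Sigma_0=r^{-2}(\kappa w\bar f+O(\kappa^2))$, which is at least $cr^{-2}$ for a fixed small $\kappa$. It follows that $\Sigma=r^{2-q}\Sigma_0$ satisfies (2.2) when $q>2$ is close enough to $2$. Proposition 2.1 now gives Proposition 2.2.

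### 3.3 Concluding Remarks

1. The Gaussian mixture, the Gaussian-cosine distribution and the logistic posterior of [2] satisfy Assumption 1 in the parameter ranges considered there. Each has an exact preconditioner when $p\ge4$ and none when $p\le2$.
2. Theorems 2 and 3 describe what the update (1.2) is capable of. They are not efficient procedures. The exact preconditioner uses global information about $g$, is only Borel, and comes with no rate of convergence.
3. The exponential upper bound is proved only for the Gaussian target. It would be interesting to extend it to other analytic potentials.
4. It also remains to characterize the three-dimensional targets that have an exact preconditioner.

## Appendix A Analysis of Exact Preconditioners

In both appendices we normalize $x^*=0$ and $g(0)=0$. Condition (2.2) is unaffected by translation. The positive constants $c$ and $C$ may change from line to line.

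Let $\varphi_B$ denote the density of $N(0,B)$. For a positive definite field $S$, which plays the role of $\gamma H$, put $u=S\nabla g$. The transition density of (1.2) is
$$P_S(x,y)=\varphi_{2S(x)}(y-x+u(x)).$$
We write $fP(y)=\int f(x)P(x,y)\,dx$ and $PF(x)=\int P(x,y)F(y)\,dy$.

Let $D(x,z)=g(x+z)-g(x)-\nabla g(x)\cdot z$, so that $m|z|^2/2\le D\le M|z|^2/2$. Completing the square gives
$$r_S(x,y):=\frac{\pi(x)P_S(x,y)}{\pi(y)}=e^{D(x,y-x)}\varphi_{2S(x)}(y-x-u(x)). \tag{A.1}$$

### A.1 The Obstruction in Low Dimension

**Lemma A.1.** *Suppose $\pi P_S=\pi$. Let $0<\epsilon<m$ and $\phi_\epsilon(x)=e^{-\epsilon|x|^2/2}$. Then*
$$\int\Big[(m-\epsilon)\Big(\operatorname{tr}S+\frac{|u|^2}2\Big)-\epsilon\,x\cdot u\Big]\phi_\epsilon\,dx\le0, \tag{A.2}$$
$$\int\Big(\operatorname{tr}S+\frac{|u|^2}4\Big)\phi_\epsilon\,dx\le\frac{p\,\epsilon}{(m-\epsilon)^2}\int\phi_\epsilon\,dx. \tag{A.3}$$

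*Proof.* Stationarity means that $\int r_S(x,y)\,dx=1$ for almost every $y$. By (A.1),
$$\int\phi_\epsilon\,dx=\int\mathbb E\big[e^{D(x,Z)}\phi_\epsilon(x+Z)\big]dx,\qquad Z\sim N(u(x),2S(x)).$$
Since $e^t\ge1+t$, the quantity under the expectation is at least
$$\phi_\epsilon(x)\big(1+\tfrac12(m-\epsilon)|Z|^2-\epsilon\,x\cdot Z\big).$$
This gives (A.2). The bracket in (A.2) is at least
$$(m-\epsilon)\big(\operatorname{tr}S+|u|^2/4\big)-\epsilon^2|x|^2/(m-\epsilon).$$
This shows that the integral is well defined, and it yields (A.3). ∎

*Proof of Theorem 1.* Inequality (2.1) follows from (A.3).

Let $p\le2$. The right side of (A.3) stays bounded as $\epsilon\to0$, so $u\in L^2(dx)$. The functions $\epsilon x\phi_\epsilon$ are bounded in $L^2(dx)$ and tend to zero locally uniformly. Hence they tend to zero weakly. Letting $\epsilon\to0$ in (A.2) gives $\int\operatorname{tr}S\,dx\le0$, a contradiction.

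Let $p=3$ and let $\Pi$ be Gaussian. The family of kernels $P_S$ is preserved by linear changes of variables, so we may take $g=|x|^2/2$. Put $a=x^{\mathsf T}Sx/|x|^2$ and $Q(\epsilon)=\int a\phi_\epsilon\,dx$. By (A.3), $Q$ is finite and smooth on $(0,1)$. We have
$$\operatorname{tr}S\ge a,\qquad|u|\ge a|x|,\qquad\int(x\cdot u)\phi_\epsilon\,dx=-2Q'.$$
By the Cauchy–Schwarz inequality,
$$Q^2\le\int|x|^{-2}\phi_\epsilon\,dx\int a^2|x|^2\phi_\epsilon\,dx\le C\epsilon^{-1/2}\int|u|^2\phi_\epsilon\,dx .$$
Thus (A.2) gives $(1-\epsilon)Q+2\epsilon Q'\le-c\,\epsilon^{1/2}Q^2$ on $(0,\frac12]$. The positive function $R=\epsilon^{1/2}e^{-\epsilon/2}Q$ then satisfies $(1/R)'\ge c/\epsilon$. Integrating, we get $1/R(\frac12)\ge c\log(1/(2\epsilon))$ for all small $\epsilon$, which is impossible. ∎

### A.2 A Chain That Corrects Small Errors

Assume (2.2), and put $h=1/(8M)$. Choose a positive definite $C^2$ field $S_*$ such that $S_*=\Sigma$ for large $|x|$, $S_*(0)=hI$, and $S_*(x)<hI$ for $x\ne0$. Write $P_*$ and $r$ for $P_{S_*}$ and $r_{S_*}$.

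**Lemma A.2.** *There is an integer $n$ such that $\pi P_*^n\le\pi$ outside some ball.*

*Proof.* Put $Tf(y)=\int f(x)r(x,y)\,dx$, so that $\pi P_*^n=\pi\,T^n1$. Let $\sigma(x)=(1+|x|)^{-q/2}$. The eigenvalues of $S_*(x)$ are comparable to $\sigma(x)^2$.

*Step 1: localization.* The function $u^{\mathsf T}S_*^{-1}u=\nabla g^{\mathsf T}S_*\nabla g$ is bounded, and $D(x,w)\le w^{\mathsf T}S_*(x)^{-1}w/16$. By (A.1),
$$r(x,y)\le C\sigma(x)^{-p}\exp\{-c|x-y|^2/\sigma(x)^2\}.$$
Let $R=|y|\to\infty$, and abbreviate $\sigma=\sigma(y)$ and $S=S_*(y)$. If $|x-y|\le R/2$, then $\sigma(x)$ is comparable to $\sigma$. Otherwise $r(x,y)\le Ce^{-c|x-y|^2}$. Consequently $T1$ is bounded, and the region $|x-y|>\sigma\log R$ contributes less than any power of $1/R$ to $T1(y)$.

*Step 2: one transition.* Since $q>2$, we have $|u(y)|=O(\sigma^2R)=o(\sigma)$. For $|w|\le\sigma\log R$,
$$S_*(y-w)-S=-\sum_kw_k\partial_kS_*(y)+O(\sigma^2|w|^2/R^2),\qquad u(y-w)-u(y)=O(\sigma^2|w|).$$
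Let $\phi(w)=\varphi_{2S}(w-u(y))$. We expand (A.1) to first order in $D$, in the covariance and in the mean:
$$\begin{aligned}r(y-w,y)={}&[1+D(y-w,w)]\phi(w)-\sum_{i,j,k}w_k\,\partial_k(S_*)_{ij}(y)\,\partial_{ij}\phi(w)\\&-[u(y-w)-u(y)]\cdot\nabla\phi(w)+O\big((\log R)^C(\sigma/R+\sigma^2)^2\big)\phi(w).\end{aligned} \tag{A.4}$$
The remainder integrates to $o(\sigma^2)$. The other terms may be integrated over all $w$ with negligible error. Integration by parts shows that the triple sum contributes zero, and gives
$$T1(y)-1=\int\big[D(y-w,w)-(\operatorname{div}u)(y-w)\big]\phi(w)\,dw+o(\sigma^2).$$
For $|w|\le R/2$ the bracket is $O(\sigma^2+|w|^2)$. As $|u(y)|=o(\sigma)$, we may replace $\phi$ by $\varphi_{2S}$.

Now $\operatorname{div}u=a+\operatorname{tr}(S_*\nabla^2g)$, where $a=\nabla g\cdot\operatorname{div}S_*$. Both $a$ and $S_*$ change by $O(\sigma^2/R)$ over bounded distances. So for fixed $n$, uniformly in $|y'-y|\le n$,
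$$T1(y')-1=-a(y)+b(y')+o(\sigma^2),$$
where, with $W\sim N(0,2S)$,
$$b(y')=\mathbb E\Big[\int_0^1t\,W^{\mathsf T}\nabla^2g(y'-tW)W\,dt-\operatorname{tr}\big(S\nabla^2g(y'-W)\big)\Big].$$

*Step 3: further transitions average out $b$.* Clearly $|b|\le C\sigma^2$. The expression defining $b$ vanishes when $\nabla^2g$ is replaced by a constant matrix. The function $b*\varphi_{2jS}$ is given by the same expression with $\nabla^2g$ replaced by $\nabla^2g*\varphi_{2jS}$, whose Lipschitz constant is at most $C/(\sigma\sqrt j)$. Hence
$$|b*\varphi_{2jS}|\le C\sigma^2/\sqrt j,\qquad j\ge1 .$$
By Step 1 and (A.4), $\|r(\cdot,y')-\varphi_{2S}(y'-\cdot)\|_{L^1}\to0$ uniformly in $|y'-y|\le n$. Together with the localization in Step 1, this gives, by induction on $j<n$,
$$T^j(T1-1)(y')=-a(y)+b*\varphi_{2jS}(y')+o(\sigma^2),\qquad|y'-y|\le n-j .$$
We sum over $j$ at $y'=y$ and use $a(y)\ge c\sigma^2$ to obtain
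$$T^n1(y)-1\le\big(-cn+C\sqrt n+o(1)\big)\sigma^2 .$$
The constants $c$ and $C$ do not depend on $n$. Choose $n$ large, and then $R$ large. ∎

**Lemma A.3.** *The kernel $P_*$ has a continuous stationary density $\pi_*$, and $\pi_*\le C\pi$.*

*Proof.* Let $V=e^{g/2}$ and $W\sim N(0,2S_*(x))$. Completing the square, we find for large $|x|$ that
$$\frac{P_*V}V=e^{-u\cdot\nabla g/4}\,\mathbb Ee^{D(x,W)/2}\le e^{-u\cdot\nabla g/4}\det(I-MS_*)^{-1/2}\le1-c|x|^{2-q}.$$
The transition density is positive and continuous, so the chain is irreducible and aperiodic, and compact sets are small. For such a chain, an inequality $P_*V\le V-f+C1_B$ with $f\ge1$ and $B$ compact yields a stationary law that integrates $f$ [12, Theorem 14.0.1]. Thus $\pi_*$ exists and has all moments. Since $P_*(x,y)\le C(1+|x|)^{pq/2}$, the density $\pi_*=\pi_*P_*$ is continuous.

Let $B$ be the ball of Lemma A.2, and put $Q(x,y)=P_*^n(x,y)1_{B^c}(y)$. Iterating the inequality $\pi1_{B^c}\ge(\pi1_B)Q+(\pi1_{B^c})Q$ gives
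$$\pi1_{B^c}\ge\sum_{j\ge1}(\pi1_B)Q^j .$$
For $\pi_*$, the same iteration gives equality. Indeed, the mass of the remainder $(\pi_*1_{B^c})Q^j$ is the probability that the stationary $P_*^n$-chain avoids $B$ for $j$ steps, and this tends to zero by recurrence. The bound $\pi_*\le C\pi$ holds on $B$ by continuity, so it holds everywhere. ∎

Let $B_1$ be the closed unit ball, and define
$$k=1_{B_1}P_*,\qquad\|E\|_k=\sup_y|E(y)|/k(y).$$
The function $k$ is positive and continuous. Since $S_*(x)\to hI$ as $x\to0$, for every $h'<h$ there is $c>0$ with
$$k(y)\ge c\exp\{-|y|^2/(4h')\}. \tag{A.5}$$

**Lemma A.4.** *Let $E$ be continuous, with $\int E\,dy=0$ and $\|E\|_k<\infty$. There is a continuous $v$ such that $v-vP_*=E$ and $0\le v\le C\|E\|_k\pi$. The constant $C$ does not depend on $E$.*

*Proof.* We use the usual splitting of a minorized kernel [12, Chapter 5]. Let $\beta=\min_{B_1\times B_1}P_*$, and put $Q(x,y)=P_*(x,y)-\beta1_{B_1}(x)1_{B_1}(y)\ge0$.

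Iterating $\pi_*=\pi_*Q+\beta\pi_*(B_1)1_{B_1}$ gives $\sum_{j\ge0}1_{B_1}Q^j\le C\pi_*$. Since $k=1_{B_1}Q+\beta|B_1|1_{B_1}$, we also have $\sum_jkQ^j\le C\pi_*$.

Thus $v_0=\sum_{j\ge0}EQ^j$ satisfies $|v_0|\le C\|E\|_k\pi_*$ and
$$v_0-v_0P_*=E-\beta\Big(\int_{B_1}v_0\Big)1_{B_1}.$$
Integrating this identity shows that $\int_{B_1}v_0=0$. Take $v=v_0+C\|E\|_k\pi_*$ and apply Lemma A.3. The function $v=E+vP_*$ is continuous by dominated convergence. ∎

**Lemma A.5.** *Let $\psi$ be continuous with compact support, and let $H_0$ be a continuous preconditioner. Then $E_\gamma=(\psi\pi)P_{\gamma H_0}-\psi\pi$ satisfies $\|E_\gamma\|_k\to0$ as $\gamma\to0$.*

*Proof.* Substitute $x=y-\sqrt\gamma\,w$ in the integral defining $E_\gamma(y)$. Uniform continuity shows that $E_\gamma\to0$ uniformly. Outside a fixed large ball, $|E_\gamma(y)|\le C\gamma^{-p/2}e^{-c|y|^2/\gamma}$. Now use (A.5). ∎

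### A.3 From Random to Deterministic Preconditioners

We first allow the preconditioner to be chosen at random. As in the linear programming approach to Markov decision problems [11], this makes stationarity a linear condition.

A *mixture* is a finite list $(\rho_i,S_i)_{i=0}^n$ of Borel weights $\rho_i\ge0$ and Borel fields with $0<S_i<hI$ almost everywhere. We require its *load* $\theta=\sum_i\rho_i$ to be continuous, with $\sup\theta<1$. Its *defect* is
$$E=\sum_i\big[(\rho_i\pi)P_{S_i}-\rho_i\pi\big],$$
which always has integral zero. The mixture is *balanced* if $E=0$.

Suppose the defect is continuous and $\|E\|_k$ is small enough compared with $1-\sup\theta$. Then appending the pair $(v/\pi,S_*)$ from Lemma A.4 produces a balanced mixture. We call this *rebalancing*.

**Lemma A.6.** *Given a balanced mixture $(\rho_i,S_i)$ and $\epsilon>0$, there is a balanced mixture $(\rho_i',S_i')$ with*
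$$\int(1-\rho_0')\,d\Pi\le\epsilon,\qquad\Pi\{S_0'\ne S_0\}\le\int(1-\rho_0)\,d\Pi .$$

*Proof.* Choose a continuous, compactly supported $\psi\ge0$ with $\sup(\theta+\psi)<1$ and $\int(1-\theta-\psi)\,d\Pi<\epsilon/2$. Append the pair $(\psi,sI)$. By Lemma A.5, we can rebalance if $s$ is small. So we may assume that $\int(1-\theta)\,d\Pi<\epsilon/2$.

Choose a compact set $\mathcal C$ with $\Pi(\mathcal C^c)<\epsilon/2$ on which $cI\le S_i\le h'I$ for all $i$, for some $c>0$ and $h'<h$. For a Borel partition $\mathcal C=\bigcup_i\mathcal C_i$, let $S_0'=S_i$ on $\mathcal C_i$ and $S_0'=S_0$ off $\mathcal C$. Consider the mixture whose first pair is $(\theta1_{\mathcal C},S_0')$ and whose other pairs are the $(\rho_i1_{\mathcal C^c},S_i)$. It has load $\theta$ and defect
$$E(y)=\sum_i\int_{\mathcal C}(\theta1_{\mathcal C_i}-\rho_i)(x)\,\pi(x)P_{S_i}(x,y)\,dx .$$
Uniformly over partitions, $E$ is Lipschitz and, by (A.5), $E(y)/k(y)\to0$ as $|y|\to\infty$.

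We now use the theorem of Dvoretzky, Wald and Wolfowitz [6]. Given weights $w_i\ge0$ summing to one on a nonatomic measure space, and finitely many integrable functions $f$, it provides a partition with $\int_{\mathcal C_i}f=\int w_if$ for all $i$ and $f$.

Apply it on $\mathcal C$ with $w_i=\rho_i/\theta$, using arbitrary weights where $\theta=0$. Take the functions $\theta\pi$ and $\theta\pi P_{S_i}(\cdot,y_l)$, where the $y_l$ form a fine net in a large ball. Then $E(y_l)=0$ for all $l$. Hence $\|E\|_k$ can be made as small as we wish, and we can rebalance.

The first claimed inequality holds because $\rho_0'=\theta1_{\mathcal C}$. For the second,
$$\Pi(\mathcal C\setminus\mathcal C_0)\le\int(1-\theta)\,d\Pi+\int_{\mathcal C\setminus\mathcal C_0}\theta\,d\Pi=\int(1-\theta)\,d\Pi+\int_{\mathcal C}(\theta-\rho_0)\,d\Pi\le\int(1-\rho_0)\,d\Pi.\qquad∎$$

*Proof of Proposition 2.1.* Choose a continuous, compactly supported $\psi\ge0$ with $\sup\psi<1$ and $\int(1-\psi)\,d\Pi\le\eta/2$. For small $\gamma$, Lemma A.5 allows us to rebalance the single pair $(\psi,\gamma H_0)$.

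Starting from this mixture, apply Lemma A.6 repeatedly. We obtain balanced mixtures whose first pairs $(\rho^{(j)},S^{(j)})$ satisfy $S^{(0)}=\gamma H_0$ and
$$\Pi\{S^{(j+1)}\ne S^{(j)}\}\le\int(1-\rho^{(j)})\,d\Pi\le\eta2^{-j-1}.$$
By the Borel–Cantelli lemma, for almost every $x$ the sequence $S^{(j)}(x)$ is eventually equal to some $S(x)$ with $0<S(x)<hI$. Set $S=\gamma H_0$ on the remaining null set. Then $\Pi\{S\ne\gamma H_0\}\le\eta$.

In the $j$th mixture, the other pairs have total mass at most $\int(1-\rho^{(j)})\,d\Pi$. Balance therefore gives
$$\|\pi P_S-\pi\|_{L^1}\le2\,\Pi\{S\ne S^{(j)}\}+4\int(1-\rho^{(j)})\,d\Pi\longrightarrow0 .$$
So $H=S/\gamma$ is exact.

Each $P_S(x,\cdot)$ is equivalent to $\Pi$. The chain is therefore irreducible, aperiodic and Harris recurrent [15, Corollary 1]. Convergence in total variation and the law of large numbers follow, from every starting point [15, Theorems 1 and 3]. ∎

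## Appendix B Small Step Size Analysis of Bounded Preconditioners

We use the rescaled variables $X=\sqrt\gamma\,x$ and $Y=\sqrt\gamma\,y$. Constants do not depend on $\gamma$.

### B.1 Lower Bounds

**Lemma B.1.** *Let Assumption 1 hold. Suppose that, along a sequence $\gamma\to0$, preconditioners $H_\gamma$ satisfying Assumption 2 give $\|\pi_\gamma-\Pi\|_{TV}\le e^{-\tau/\gamma}$. Regard $H_\gamma$ and $U=\sqrt\gamma H_\gamma\nabla g$ as functions of $X$. Then, for every smooth $\Phi\ge0$ with compact support in $\{M|X|^2/2<\tau\}$,*
$$\limsup_{\gamma\to0}\int\Big[m\Big(\operatorname{tr}H_\gamma+\frac{|U|^2}2\Big)\Phi+U\cdot\nabla\Phi\Big]dX\le0 .$$

*Proof.* Let $P=P_{\gamma H_\gamma}$ and $F(x)=\Phi(X)/\pi(x)$. Then $0\le F\le Ce^{\tau'/\gamma}$ for some $\tau'<\tau$. Since $\int(PF-F)\,d\pi_\gamma=0$, the integral $\int(PF-F)\,d\Pi$ is exponentially small. By (A.1),
$$\pi(x)(PF-F)(x)\ge\mathbb E\big[(1+m|Z|^2/2)\,\Phi(X+\sqrt\gamma Z)\big]-\Phi(X),\qquad Z\sim N(\sqrt\gamma\,U,2\gamma H_\gamma).$$
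Off the support of $\Phi$, the right side is nonnegative. On the support, $U$ is bounded, and the right side equals $\gamma$ times the integrand in the lemma, plus $O(\gamma^2)$. Integrating proves the claim. ∎

*Proof of Proposition 2.3.* Take $\Phi=\psi^2$ in Lemma B.1. Minimizing over $U$ shows that the integrand is at least $mpm_H\psi^2-2|\nabla\psi|^2/m$. Hence $m^2pm_H/2$ is at most the first Dirichlet eigenvalue of the ball of radius $\sqrt{2\tau/M}$. This eigenvalue is $Mj_{p/2-1}^2/(2\tau)$, which gives the required bound on $\tau$. ∎

From now on $g=|x|^2/2$. Replacing $(\gamma,H)$ by $(\gamma m_H,H/m_H)$, we assume that $I\le H\le KI$, where $K=M_H/m_H$.

**Corollary B.1.** *For this target, the hypothesis of Lemma B.1 implies $\tau\le\lambda$.*

*Proof.* Let $a_\gamma(t)\in[1,K]$ be the average of $X^{\mathsf T}H_\gamma X/|X|^2$ over the sphere $|X|^2/2=t$. Here $U=H_\gamma X$. So the average of $\operatorname{tr}H_\gamma+|U|^2/2$ over this sphere is at least $a_\gamma+p-1+ta_\gamma^2$.

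Let $a$ be a weak-* limit point of $(a_\gamma)$. Lemma B.1 and weak lower semicontinuity give
$$\int\big[(a+p-1+ta^2)\phi+2ta\phi'\big]t^{p/2-1}dt\le0\qquad\text{for all }0\le\phi\in C_c^\infty(0,\tau).$$
This says that $(t^\nu(a-1))'\ge t^\nu a^2/2$ in the sense of distributions. Since $a\ge1$,
$$a(t)\ge1+\frac12\int_0^t(s/t)^\nu a(s)^2ds\qquad\text{for almost every }t<\tau.$$
Compare this with (2.3), and apply Gronwall's inequality to $(A-a)_+$. We obtain $A\le a\le K$ almost everywhere on the part of $(0,\tau)$ before the first pole of $A$. Hence $\tau\le\lambda$. ∎

### B.2 Construction of the Preconditioner

Every transition contains the noise $N(0,2\gamma I)$, and we factor it out. For a field $G=G(X)\ge I$, let
$$\tilde P_G(x,\cdot)=N\big(x-\gamma Gx,\ 2\gamma(G-I)\big),\qquad\pi^-=\varphi_{(1-2\gamma)I}.$$
Then $\pi P_{\gamma G}-\pi=(\pi\tilde P_G-\pi^-)*\varphi_{2\gamma I}$. Let $\mathbb E_\alpha$ denote the average over $\alpha$ uniform on $[1,K]$.

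**Lemma B.2.** *Let $0<\tau_1<\lambda$. There are $\delta\in(0,1)$ and, for all small $\gamma$, a field $G$ with $I\le G\le KI$ such that*
$$E=(1-\delta)\,\pi\tilde P_G+\delta\,\mathbb E_\alpha\,\pi\tilde P_{\alpha I}-\pi^-$$
*is radial and satisfies*
$$|E|\le C\gamma^6\pi\ \text{ on }\{|Y|^2/2\le\tau_1\},\qquad\int_{|Y|^2/2>\tau_1}|E|\,dy\le e^{-(\tau_1-o(1))/\gamma}. \tag{B.1}$$

*Proof.* The second bound holds for every field with $I\le G\le KI$. Indeed, a draw from $\tilde P_G(x,\cdot)$ has squared norm at most $(1+2\gamma K)(|x|^2+|\xi|^2)$, and a chi-square tail bound applies.

*Step 1: expansion.* Let $G$ be smooth and constant outside a compact set, with $G\ge(1+c)I$. Substituting $x=y-\sqrt\gamma\,w$ and completing the square gives
$$\frac{\pi\tilde P_G(y)}{\pi(y)}=\int e^{\gamma|w|^2/2}\,\Gamma(Y-\gamma w,w)\,dw,\qquad\Gamma(X,w)=e^{-|X|^2}\varphi_{2(G(X)-I)}\big(w-(G(X)-2I)X\big).$$
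The right side is smooth in $(\gamma,Y)$ up to $\gamma=0$. It is also jointly smooth in any finite set of parameters on which $G$ depends smoothly. At $\gamma=0$ it equals $e^{-|Y|^2}$, and its $\gamma$-derivative there is
$$e^{-|Y|^2}\Big[\operatorname{tr}(G-I)+\tfrac12|(G-2I)Y|^2\Big]-\operatorname{div}\big(e^{-|Y|^2}(G-2I)Y\big).$$
Also $\pi^-/\pi=e^{-|Y|^2}[1+\gamma(p-2|Y|^2)+O(\gamma^2)]$. Subtracting, we get
$$\pi\tilde P_G-\pi^-=\gamma\,\pi\,e^{-|Y|^2}W_G(\gamma,Y),\qquad W_G(0,Y)=\tfrac12|GY|^2-Y\cdot\operatorname{div}G, \tag{B.2}$$
where $W_G$ is smooth in $\gamma$, $Y$ and the parameters.

Formula (B.2) also holds for $G=\alpha I$, uniformly in $\alpha\in[1,K]$, because $\pi\tilde P_{\alpha I}=\varphi_{(1-2\gamma+\gamma^2\alpha^2)I}$. Thus
$$E=\gamma\pi e^{-|Y|^2}W,\qquad W=(1-\delta)W_G+\delta\,\mathbb E_\alpha W_{\alpha I}.$$

*Step 2: the leading order.* Put $t=|Y|^2/2$ and take
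$$G(Y)=(1+\delta)I+\tfrac12f(t)YY^{\mathsf T}.$$
Then $E$ is radial. The radial eigenvalue of $G$ is $a=1+\delta+tf$. With $\delta'=\delta\,\mathbb E_\alpha\alpha^2/(1-\delta)$, formula (B.2) gives
$$W(0,Y)=(1-\delta)\,t\,\big[a^2+\delta'-2tf'-(p+1)f\big]. \tag{B.3}$$
This vanishes for $f=f_0$ if
$$f_0(t)=\frac12\int_0^1s^\nu\big(a_0(st)^2+\delta'\big)ds,\qquad a_0=1+\delta+tf_0 .$$
For $\delta=0$ this is equation (2.3). Fix $\tau_2\in(\tau_1,\lambda)$. By Gronwall's inequality, for small $\delta>0$ the solution exists on $[0,\tau_2]$ and satisfies $1+\delta\le a_0<K$. Fix such a $\delta$. The solution is smooth, by induction from the formula for $f_0$ and the identity $2a_0'=a_0^2+\delta'-(p-1)f_0$.

Multiply $f_0$, and each $f_j$ below, by a smooth cutoff with values in $[0,1]$ that equals $1$ on $[0,\tau_1]$ and vanishes near $\tau_2$ and beyond.

*Step 3: higher orders.* Let $j\ge1$. Suppose that $f=\sum_{i<j}\gamma^if_i$ gives $W=\gamma^jb(t)+O(\gamma^{j+1})$ for $t\le\tau_1$. The coefficient $b$ is a smooth radial function of $Y$, hence a smooth function of $t$ [17]. By the tail bound already proved,
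$$0=\int E\,dy=\gamma^{j+1}(b(0)+o(1)).$$
So $b(0)=0$, and $\tilde b(t)=b(t)/((1-\delta)t)$ is smooth.

By (B.3) and smoothness in the parameters, adding $\gamma^jf_j$ to $f$ changes $W$ by
$$\gamma^j(1-\delta)\,t\,\big[2ta_0f_j-2tf_j'-(p+1)f_j\big]+O(\gamma^{j+1}).$$
This cancels $\gamma^jb$ when $f_j$ is the smooth function
$$f_j(t)=\frac12\int_0^1s^\nu\exp\Big(\int_{st}^ta_0\Big)\tilde b(st)\,ds .$$
After the step $j=4$ we have $W=O(\gamma^5)$, which is the first bound in (B.1). The corrections to $G$ are $O(\gamma)$, so $(1+\delta/2)I\le G\le KI$ for small $\gamma$. ∎

The next lemma turns this polynomial accuracy into exponential accuracy by adjusting the law of $\alpha$.

**Lemma B.3.** *Let $0<\tau<\lambda$. For all small $\gamma$ there is a smooth $H$ with $I\le H\le KI$ and $\|\pi P_{\gamma H}-\pi\|_{L^1}\le e^{-(\tau-o(1))/\gamma}$.*

*Proof.* Apply Lemma B.2 with some $\tau_1\in(\tau,\lambda)$. For a Borel function $F$ with $|F|\le1$, put
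$$F_1=F*\varphi_{2\gamma I},\qquad q_x(\alpha)=P_{\gamma\alpha I}F(x).$$
All estimates below are uniform in $F$.

*Step 1: cancelling $E$ with the derivative $q_x'(1)$.* Let $R=\sqrt{2\tau/\gamma}$ and $\mathcal E(r)=\int_{|y|<r}E\,dy$. From (B.1) and $\int E\,dy=0$, for $r\le R$,
$$|\mathcal E(r)|\le C\gamma^6\min\{\Pi(|y|<r),\Pi(|y|>r)\}\le C\gamma^6r^{p-1}e^{-r^2/2}.$$
Let $\omega=\varphi_{(1-\gamma)I}$, and let $s_p$ be the area of the unit sphere. Define a continuous radial function $v$ by setting $v=0$ for $r\ge R$ and
$$\gamma\,s_p\,r^{p-1}\omega(r)\,v'(r)=-\mathcal E(r)\qquad\text{for }r<R.$$
Then $|v'|\le C\gamma^5$, so $|v|\le C\gamma^{9/2}$. The function $\ell(x)=(1-\gamma)^p(v\omega)((1-\gamma)x)$ therefore satisfies $|\ell|\le C\gamma^{9/2}\pi$.

The heat equation gives $q_x'(1)=\gamma\,\omega^{-1}\operatorname{div}(\omega\nabla F_1)$, evaluated at $(1-\gamma)x$. Writing $\bar F_1$ for the spherical mean of $F_1$ and integrating by parts twice, we obtain
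$$\int\ell(x)q_x'(1)\,dx=\int_0^R\mathcal E\,\bar F_1'\,dr=\mathcal E(R)\bar F_1(R)-\int_{|y|<R}EF_1\,dy .$$
It follows that
$$\Big|\int EF_1\,dy+\int\ell(x)q_x'(1)\,dx\Big|\le2\int_{|y|>R}|E|\,dy\le e^{-(\tau-o(1))/\gamma}. \tag{B.4}$$

*Step 2: replacing the derivative by an average.* We have
$$q_x(\alpha)=C\alpha^{-p/2}\int F(x+\sqrt\gamma z)\exp\Big\{-\frac{|z|^2}{4\alpha}-\frac{z\cdot X}2-\frac{\alpha|X|^2}4\Big\}dz .$$
On the support of $\ell$, the variable $X$ is bounded. There $q_x$ is holomorphic and uniformly bounded on a fixed complex neighbourhood of $[1,K]$. By Bernstein's theorem [16, Theorem 8.2], such a function is uniformly within $Ce^{-cj}$ of a polynomial of degree less than $j$.

Let $L_j$ be the Legendre polynomials on $[1,K]$, orthonormal for $\mathbb E_\alpha$. Then $|\mathbb E_\alpha[L_jq_x]|\le Ce^{-cj}$. Also $|L_j|\le C(j+1)^{1/2}$ and $|L_j'|\le Cj^{5/2}$ on $[1,K]$. Hence $\kappa=\sum_{j\le d}L_j'(1)L_j$ satisfies
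$$\mathbb E_\alpha\kappa=0,\qquad|\kappa|\le Cd^4,\qquad\big|\mathbb E_\alpha[\kappa q_x]-q_x'(1)\big|\le Ce^{-cd}.$$
Choose $d=O(1/\gamma)$ so that the last bound is at most $e^{-\tau/\gamma}$. Then $|\kappa\ell|/\pi\le C\gamma^{1/2}\le\delta$ for small $\gamma$.

Define a random preconditioner at $x$ as follows. It equals $G(X)$ with probability $1-\delta$. The remaining mass is placed on the matrices $\alpha I$, with density $\delta+\kappa(\alpha)\ell(x)/\pi(x)$ with respect to the uniform law on $[1,K]$. This rule does not depend on $F$. Its kernel $\bar P$ satisfies
$$\int(\pi\bar P-\pi)F\,dy=\int EF_1\,dy+\int\ell(x)\,\mathbb E_\alpha[\kappa q_x]\,dx .$$
By (B.4), $\|\pi\bar P-\pi\|_{L^1}\le e^{-(\tau-o(1))/\gamma}$.

*Step 3: removing the randomness.* Fix $\gamma$. The map $(x,B)\mapsto P_{\gamma B}(x,\cdot)\in L^1$ is uniformly continuous for $x$ in a compact set and $I\le B\le KI$. Divide a large cube into small cubes, and divide this set of matrices into small cells, each with a chosen representative.

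Split each small cube into Borel pieces, one for each cell. Give each piece $\Pi$-measure equal to the probability that $x\sim\Pi$ lies in that cube and the random preconditioner lies in that cell. Let $H$ equal the representative of the cell on that piece, and let $H=I$ outside the large cube.

In this way $\|\pi P_{\gamma H}-\pi\bar P\|_{L^1}$ can be made arbitrarily small. Mollifying $H$ preserves its bounds. By dominated convergence, a fine enough mollification changes $\pi P_{\gamma H}$ arbitrarily little. ∎

**Lemma B.4.** *For small $\gamma$ and every Borel $H$ with $I\le H\le KI$,*
$$\|\pi_\gamma-\Pi\|_{TV}\le e^{C/\sqrt\gamma}\,\|\pi P_{\gamma H}-\pi\|_{L^1}+e^{-1/\gamma^2}.$$

*Proof.* We use Rosenthal's bound [13, Theorem 12]. Suppose a kernel $Q$ satisfies $QV\le aV+b$ with $V\ge0$ and $a<1$. Suppose also that $Q(x,\cdot)$ dominates $\epsilon$ times a fixed probability measure on $\{V\le d\}$, where $d>2b/(1-a)$. Then, for $0<r<1$, the distance to stationarity after $j$ steps from $\Pi$ is at most
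$$(1-\epsilon)^{rj}+\Big[\Big(\frac{1+2b+ad}{1+d}\Big)^{1-r}(1+2b+2ad)^r\Big]^j\Big(1+\frac b{1-a}+\int V\,d\Pi\Big).$$

Let $P=P_{\gamma H}$, $L=\lceil\gamma^{-1/2}\rceil$, $Q=P^L$ and $V=|x|^2$. Since $PV\le(1-\gamma)V+2\gamma Kp$, we may take $a=(1-\gamma)^L$, $b=2Kp(1-a)$ and $d=8Kp$.

For $|x|^2\le d$, consider the balls of radius $\sqrt\gamma$ centred at $(1-i/L)x$, for $0\le i\le L$. The transition density from each ball to the next is at least $c\gamma^{-p/2}$. So the minorization holds with $\epsilon=e^{-CL}$ and the uniform law on the last ball.

Let $r$ be a small multiple of $\sqrt\gamma$. The square bracket is then at most $1-c\sqrt\gamma$. Hence $\|\Pi P^n-\pi_\gamma\|_{TV}\le e^{-1/\gamma^2}$ for some $n\le e^{C/\sqrt\gamma}$. Finally, $\|\Pi P^n-\Pi\|_{TV}\le n\|\pi P-\pi\|_{L^1}$. ∎

### B.3 Proof of Theorem 3

Corollary B.1 gives $\liminf_{\gamma\to0}\gamma\log\operatorname{Bias}(\gamma)\ge-\lambda$. For every $\tau<\lambda$, Lemmas B.3 and B.4 give smooth preconditioners with $\|\pi_\gamma-\Pi\|_{TV}\le e^{-(\tau-o(1))/\gamma}$. Letting $\tau\uparrow\lambda$ proves the theorem for $m_H=1$. The general case follows from the rescaling in Appendix B.1. ∎
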